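\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{Average Run Lengths of Max-Type and Sum-Type Procedures for High-Dimensional Online Data: A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The main theorem of Li (2021) gives the asymptotic average run lengths (ARLs) of two moving-window rules for monitoring a high-dimensional mean. We show that both of its formulas are false as printed, so the theorem cannot be proved in that form. We prove corrected formulas over the whole original range of window sizes, with the variance estimated and with the dimension, window and threshold growing together. The sum-type statistic has to be restandardized, and we add growth conditions on the dimension and the training sample. One argument serves both rules. It needs no limit theorem for extremes of random fields, no Poisson approximation and no renewal theory.

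\section{Introduction}

Suppose that independent observations $X_1,X_2,\ldots$ arrive one at a time, and that a stopping rule raises an alarm when their mean appears to have changed. The expected time to an alarm when nothing changes is the average run length (ARL). A formula for the ARL tells the user how high to set the threshold of the rule.

For univariate normal data, Siegmund and Venkatraman (1995) obtained such a formula for the generalized likelihood ratio rule. They analyzed the high excursions of a two-parameter Gaussian field and showed that the stopping time is asymptotically exponential. Chen (2019) used their approach for a one-sided moving-window rule based on nearest neighbors. Her asymptotic formula concerns the limiting Gaussian field, with the candidate change point kept away from the ends of the window. Li and Li (2019) used a Gumbel limit to calibrate a moving-window rule for covariance matrices.

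For a high-dimensional mean, Li (2021) introduced a max-type and a sum-type rule built from U-statistics. Theorem 1 of that paper states their ARLs. Its derivation, the only one we know, replaces the statistics by a Gaussian field using the central limit theorem of Chen and Qin (2010), and then appeals to the exponential and Gumbel limits above. A central limit theorem does not control the vanishing probabilities that determine an ARL. Moreover, the two stated formulas turn out to be incorrect.

In this article we disprove the printed statement and prove a corrected one directly. The core of the proof is three short lemmas. The first bounds the ARL in terms of the alarm probability in a single block, which makes a limit law for the stopping time unnecessary. The second is a tilting formula for Gaussian quadratic forms, which supplies the marginal tail, the conditional limit and the conditional tail bounds at once. The third evaluates the probability that a given statistic is the largest in its block. A fourth lemma accounts for the estimated variance, which the earlier derivation does not analyze.

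These tools have precedents. Splitting a tail probability by the location of the maximum, and conditioning on its height, is the method of Fang, Li and Siegmund (2020), who trace it to Zhang and Liu (2011). The resulting random walk constant also appears in Proposition 4 of Dieker and Yakir (2014). Our block inequality is in the spirit of the bounds for moving-sum charts of Lai (1974) and B\"ohm and Hackl (1990). The tilting is the saddlepoint method of Daniels (1954). For long windows we use a grid, as in Pickands (1969), and Kolmogorov's chaining.

Section 2 defines the rules and gives the correlations of their statistics. Section 3 states the corrected theorem and the counterexamples, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Max-type and Sum-type Stopping Rules}

We work under the hypothesis of no change, so the $X_i$ are independent $\mbox{N}_p(\mu_0,\Sigma)$. The first $n_0$ of them form a training sample. The window at time $n>n_0$ is $\{n-H+1,\ldots,n\}$, where $H\le n_0+1$. A split point $t$ leaves $k=t-n+H$ observations in the left part of the window, with $2\le k\le H-2$. The statistic of Li (2021) is $U_{t,n}=\sum_{u,v}W_{t,n}(u,v)X_u'X_v$, where for distinct $u,v$ in the window
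\begin{equation}\label{W}
H\,W_{t,n}(u,v)=
\begin{cases}
(H-k)/(k-1), & u,v\le t,\\
k/(H-k-1), & u,v>t,\\
-1, & \text{otherwise},
\end{cases}
\end{equation}
and all other entries are zero.

Let $\sigma_t^2$ be the variance of $U_{t,n}$ and $\sigma_*^2$ that of $\sum_tU_{t,n}$. Both are known multiples of $\tr(\Sigma^2)$. Their estimates $\tilde\sigma_t^2$ and $\tilde\sigma_*^2$ replace this trace by
\begin{equation}\label{est}
\widetilde{\tr(\Sigma^2)}=\mathop{\rm average}_{i,j,l,m\le n_0\ \rm distinct}\ \tfrac14\{(X_i-X_j)'(X_l-X_m)\}^2 .
\end{equation}
Expanding the square shows that this is the unbiased estimator of Li and Chen (2012) used by Li (2021). The two rules are
\begin{align*}
T_1(H,a)&=\inf\Bigl\{n-n_0:\ n>n_0,\ \max_t|U_{t,n}|/\tilde\sigma_t>a\Bigr\},\\
T_2(H,b)&=\inf\Bigl\{n-n_0:\ n>n_0,\ \Bigl|\sum_tU_{t,n}\Bigr|/\tilde\sigma_*>b\Bigr\}.
\end{align*}
Their ARLs are governed by the following second-order properties. Put
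\[
s_{1y}=\frac1{y(1-y)},\qquad s_{2y}=s_{1y}-2,\qquad \kappa=\frac6{\pi^2-9}.
\]

\head{Proposition 1.} {\it Let $H\to\infty$.

(i) We have $1\le\sigma_t^2/\{2\tr(\Sigma^2)\}\le2$ and $\sigma_*^2/\{2\tr(\Sigma^2)\}\sim(\pi^2/3-3)H^2$.

(ii) Let $k/H\to y\in(0,1)$, and let $\rho$ be the correlation of $U_{t,n}$ and $U_{t+i,n+j}$. For fixed $i$ and $j$, $H(1-\rho)\to s_{1y}|i|+s_{2y}|j|$. For some $c_y>0$, all large $H$ and all admissible $i,j$,
\[
1-|\rho|\ge c_y\min\{1,(|i|+|j|)/H\}.
\]

(iii) Let $\rho_j$ be the correlation of $\sum_tU_{t,n}$ and $\sum_tU_{t,n+j}$. If $1\le j=o(H)$, then $1-\rho_j\sim\kappa j/H$. For some $c>0$, all large $H$ and all $j\ge1$, $1-|\rho_j|\ge c\min(1,j/H)$.}

\medskip
Li (2021) takes the variance of $\sum_tU_{t,n}$ to be $\sigma^2=\sum_t\sigma_t^2$, which omits the covariances. By (i), this is too small by a factor of order $H$. The sum-type rule as printed there is $T_2(H,b\sigma/\sigma_*)$ in our notation.

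\section{Asymptotic Results}

\subsection{Average run length (ARL)}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=1-\Phi$. Define
\[
\theta(\gamma)=\exp\Bigl\{-2\sum_{m\ge1}m^{-1}\Psi\bigl(\sqrt{\gamma m/2}\bigr)\Bigr\},\qquad \nu(x)=2x^{-2}\theta(x^2/2).
\]
The function $\theta$ is continuous and increases to $\theta(\infty)=1$. The function $\nu$ is that of Siegmund (1985), and satisfies $\nu(0+)=1$. Equivalently, $\theta(\gamma)\sim\gamma$ as $\gamma\to0$.

Let $\delta=\|\Sigma\|_{\op}/\{\tr(\Sigma^2)\}^{1/2}$, where $\|\cdot\|_{\op}$ is the operator norm. For a threshold $x$ we use the condition
\begin{equation}\label{C}
x^3\delta\to0,\qquad x^2/n_0\to0.
\end{equation}
If the eigenvalues of $\Sigma$ are bounded away from zero and infinity, the first part says that $x^6=o(p)$.

\head{Theorem 1.} {\it If $H,a\to\infty$ with $H=O(a^2)$, and $a$ satisfies \eqref{C}, then
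\begin{equation}\label{max}
\E\{T_1(H,a)\}\sim\frac{\sqrt{2\pi}\,H\exp(a^2/2)}
{2a^3\int_0^1s_{1y}s_{2y}\,\nu\bigl(a\sqrt{2s_{1y}/H}\bigr)\,\nu\bigl(a\sqrt{2s_{2y}/H}\bigr)\,dy}.
\end{equation}
If $H,b\to\infty$ at any relative rate, and $b$ satisfies \eqref{C}, then
\begin{equation}\label{sum}
\E\{T_2(H,b)\}\sim\frac{\sqrt{2\pi}\,H\exp(b^2/2)}{2\kappa b\,\nu\bigl(b\sqrt{2\kappa/H}\bigr)}.
\end{equation}}

Since $\Psi(x)\sim\phi(x)/x$, the right sides are asymptotic to $1/\lambda_1(a)$ and $1/\lambda_2(b)$, where
\begin{equation}\label{rates}
\lambda_1(x)=2H\Psi(x)\int_0^1\theta\Bigl(\frac{x^2s_{1y}}H\Bigr)\theta\Bigl(\frac{x^2s_{2y}}H\Bigr)dy,\qquad
\lambda_2(x)=2\Psi(x)\,\theta\Bigl(\frac{\kappa x^2}H\Bigr).
\end{equation}
This form reflects the proof. A standardized statistic exceeds $x$ in modulus with probability about $2\Psi(x)$. Given that it does, it is the largest in its block with a probability that has one factor $\theta$ for each index that can be varied.

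\subsection{The formulas as printed}

Theorem 1 of Li (2021) assumes bounded eigenvalues and $p\to\infty$. It asserts that the max-type ARL, for $H=O(a^2)$, and the sum-type ARL, for $H=o\{\exp(b^2/2)\}$, are asymptotic to
\begin{align*}
F_1&=\frac{\sqrt{2\pi}\,H\exp(a^2/2)}
{a^3\int_0^1s_{1y}s_{2y}\,\nu\bigl(a\sqrt{s_{1y}/H}\bigr)\,\nu\bigl(a\sqrt{s_{2y}/H}\bigr)\,dy},\\
F_2&=H+\int_H^\infty\exp\bigl[-\sqrt2\exp\{g(t/H,b)\}\bigr]dt,
\end{align*}
where $g(y,b)=2\log y+\frac12\log\log y+\log(4/\sqrt\pi)-b\sqrt{2\log y}$. The proof there uses the exact $\nu$, while the statement replaces it by the approximation
\[
\hat\nu(x)=\frac{(2/x)\{\Phi(x/2)-1/2\}}{(x/2)\Phi(x/2)+\phi(x/2)}.
\]
Each of the following examples satisfies the original hypotheses.

\head{Theorem 2.} {\it Let $\Sigma=I_p$.

(i) Under \eqref{C}, if $H\to\infty$ and $H=o(a^2)$, then $\E\{T_1(H,a)\}/F_1\to2$, whether $F_1$ is defined with $\nu$ or with $\hat\nu$.

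(ii) Under \eqref{C}, if $H=\lfloor\sqrt b\rfloor\to\infty$, then
\[
\E\{T_2(H,b\sigma/\sigma_*)\}/F_2\to0\qquad\text{and}\qquad \E\{T_2(H,b)\}/F_2\to\infty.
\]

(iii) If $p=H=\lfloor a\rfloor\to\infty$ and $n_0\ge a^4$, then $\log\E\{T_1(H,a)\}=O(a^{3/2})$.}

\medskip
Formula \eqref{max} differs from $F_1$ by the factor $2$ for a two-sided rule and by the factor $\sqrt2$ inside $\nu$. The latter is present in Chen (2019, Section 4.1), so \eqref{max} has the shape that her Gaussian formula predicts. Part (ii) shows that $F_2$ fails under both standardizations. Part (iii) shows that, without some condition linking $p$ to the threshold, even the factor $\exp(a^2/2)$ is wrong.

\section{Conclusion and discussion}

We have replaced the two ARL formulas of Li (2021) by correct ones and proved them in a joint limit. The max-type result includes all split points and the full range $H=O(a^2)$. The sum-type result needs no upper bound on $H$ in terms of $b$. It also covers the rule as printed whenever the effective threshold $b\sigma/\sigma_*$ diverges and satisfies \eqref{C}.

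We do not claim that the rates in \eqref{C} are optimal. Our results are asymptotic, and they do not preclude the printed formulas from being numerically close at particular values of $H$ and the threshold. The proof uses normality of the data, as does the original theorem. We have not examined the results of Li (2021) on detection delay.

\section*{Appendix: Technical Details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The rows of $W_{t,n}$ sum to zero and \eqref{est} involves only differences, so we may take $\mu_0=0$. An \emph{array} is a finitely supported symmetric matrix with zero diagonal, indexed by time. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For an array $A$ put
\[
Z(A)=\{2\tr(\Sigma^2)\}^{-1/2}\sum_{u,v}A(u,v)X_u'X_v .
\]
Then $\E Z(A)=0$ and $\E\{Z(A)Z(B)\}=\ip AB$. Let $K_n=\sum_tW_{t,n}$. The exactly standardized statistics are $Z(A_{t,n})$ and $Z(A_n)$, where $A_{t,n}=W_{t,n}/\|W_{t,n}\|$ and $A_n=K_n/\|K_n\|$. Positive constants $c,C$ may change from line to line.

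Besides $\nu(0+)=1$, we quote three classical facts. The last two are used only for the estimated variance.
\begin{itemize}
\item[(F1)] A random walk $(V_m)$ with independent, identically distributed steps satisfies
$\PP(V_m\le0\text{ for all }m\ge1)=\exp\{-\sum_{m\ge1}m^{-1}\PP(V_m>0)\}$ (Spitzer 1956).
\item[(F2)] An integrable, locally Lipschitz function $F$ of a standard normal vector satisfies $\|F-\E F\|_q\le C\sqrt q\,\bigl\|\,|\nabla F|\,\bigr\|_q$ for $q\ge2$, with $C$ absolute (Pisier 1986).
\item[(F3)] An $n_0\times p$ standard normal matrix $G$ satisfies $\E\|G\Sigma\|_{\op}\le\|\Sigma\|+\sqrt{n_0}\,\|\Sigma\|_{\op}$ (Chevet's inequality; see Gordon 1985).
\end{itemize}

\subsection*{A.1. Proof of Proposition 1}

\step{Part (i).} From \eqref{W},
\[
H^2\|W_{t,n}\|^2=\frac k{k-1}(H-k)^2+2k(H-k)+\frac{H-k}{H-k-1}k^2\in[H^2,2H^2].
\]
Label the window $1,\ldots,H$ and write $K=K_n$. The first two values in \eqref{W} equal $(H-1)/(k-1)-1$ and $(H-1)/(H-k-1)-1$. Summing over $k$ gives, for $u<v$,
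\begin{equation}\label{K}
HK(u,v)=(H-1)(h_v+h_{H+1-u})-(H-3),\qquad h_v=\sum_{k=v}^{H-2}\frac1{k-1}.
\end{equation}
As $(u,v)/H\to(x,y)$ with $0<x<y<1$, the entry $K(u,v)$ tends to $-1-\log y-\log(1-x)$, the kernel of the Anderson--Darling statistic. Since $0\le h_v\le2+\log(H/v)$, dominated convergence gives
\[
\frac{\|K\|^2}{H^2}\to2\iint_{0<x<y<1}\{1+\log y+\log(1-x)\}^2dx\,dy
=1-2\int_0^1\log y\,\log(1-y)\,dy=\frac{\pi^2}3-3.
\]

\step{Part (ii).} Let $A=A_{t,n}$ and $B=A_{t+i,n+j}$, so that $\|A\pm B\|^2=2(1\pm\rho)$. Let $w_u$ equal $\sqrt{(H-k)/k}$ on the left part of the window, $-\sqrt{k/(H-k)}$ on the right part, and zero outside. Then $\sum_uw_u^2=H$, and $A(u,v)=w_uw_v/H+O(H^{-2})$ for distinct $u,v$ in the window.

Fix $i$ and $j$. In passing from $A$ to $B$, exactly $|i|$ indices cross the split and $|j|$ indices cross each end of the window. The squared jump of $w_u$ tends to $s_{1y}$ at the split. At the two ends it tends to $(1-y)/y$ and $y/(1-y)$, whose sum is $s_{2y}$. The row and column of each such index contribute $2(\text{jump})^2/H+O(H^{-2})$ to $\|A-B\|^2$. The other $O(H^2)$ entries of $A-B$ are each $O(H^{-2})$. This proves the limit.

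For the inequality, reverse time if necessary so that $i\ge0$. Every off-diagonal entry of $A$ in its window has modulus at least $c_y/H$, and $B(u,v)\ge0$ whenever $u,v\le t+i$. The $k(k-1)$ positive entries of $A$ with $u,v\le t$ therefore give $\|A+B\|^2\ge c_y$. Next, $A$ has at least $k\min(i,H-k)$ negative entries with $u,v\le t+i$, and $B$ vanishes on $\min(|j|,H)$ rows of the window of $A$. Hence $\|A-B\|^2\ge c_y\min\{1,(i+|j|)/H\}$.

\step{Part (iii).} By \eqref{K} and dominated convergence,
\[
H^{-1}\sum_{v>u}K(u,v)^2\to\int_0^1(1+\log y)^2dy=1\qquad\text{as }u/H\to0.
\]
So the entries of $K_n$ outside the window of $K_{n+j}$ have sum of squares at least $cH\min(j,H)$. This bounds $\|K_n\pm K_{n+j}\|^2$ from below and proves the inequality.

If $j=o(H)$, that sum of squares is $\{2+o(1)\}jH$. By symmetry the same holds with the two windows exchanged. On their overlap, \eqref{K} gives
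\[
|K(u,v)-K(u-j,v-j)|\le e_{v-j-1}+e_{H-u},\qquad
e_m=\sum_{r=m}^{m+j-1}\frac1r\le m^{-3/4}\sum_{r=1}^jr^{-1/4}\le2(j/m)^{3/4}.
\]
The overlap thus contributes at most $C\sum_{m\le H}me_m^2=O(j^{3/2}H^{1/2})=o(jH)$. Hence $1-\rho_j\sim4jH/(2\|K\|^2)\sim\kappa j/H$.\done

\subsection*{A.2. Proof of Theorem 1}

We treat both rules together. Call the threshold $a$, and let $\lambda$ be the corresponding rate in \eqref{rates}. Let $S(x)$ be the stopping time with threshold $x$ and the true variances, and put $\Lambda(x)=\E S(x)$. The actual stopping time is
\[
T=S(aR),\qquad R=\bigl\{\widetilde{\tr(\Sigma^2)}/\tr(\Sigma^2)\bigr\}^{1/2}.
\]
We first prove $\Lambda(a)\sim1/\lambda(a)$ and then $\E T\sim\Lambda(a)$. From now on, time is counted from the end of the training sample.

\head{Lemma 1.} {\it For any integer $N\ge1$, the stopping time $S=S(x)$ and $\beta=\PP(S\le N)$ satisfy
\[
N/\beta-N-H\le\E S\le(N+H)/\beta.
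\]}
\step{Proof.} Blocks of $N$ consecutive windows, separated by gaps of length $H$, are independent, and each contains an exceedance with probability $\beta>0$. This gives the upper bound.

For the lower bound, extend the data to all integer times. If $n<S\le n+N$, then $S>n-H$ and one of the windows $n+1,\ldots,n+N$ has an exceedance. These two events are independent, so
\[
N=\sum_{n>-N}\PP(n<S\le n+N)\le\beta\sum_{n>-N}\PP(S>n-H)\le\beta(N+H+\E S).
\]
\done

For a unit array $A$, let $f_A$ be the density of $Z(A)$. Let $\E_z$ and $\PP_z$ refer to conditioning on $Z(A)=z$. Statements about them hold for almost every $z$. In the next lemma the null set can be chosen independently of $B$, by continuity of moment generating functions.

\head{Lemma 2.} {\it There is an absolute constant $c_0\in(0,1)$ such that, if $\|A\|=1$, $\ip AB=0$ and $L=1+|z|+\|B\|\le c_0/\delta$, then
\[
f_A(z)\,\E_ze^{Z(B)}=\phi(z)\exp\{\|B\|^2/2+O(\delta L^3)\},
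\]
with an absolute implied constant.}

\step{Proof.} For any array $D$ we have $Z(D)=\xi'M_D\xi$, where $\xi$ is standard normal and $M_D=D\otimes\Sigma/\{2\tr(\Sigma^2)\}^{1/2}$. Here $\tr M_D=0$, $2\|M_D\|^2=\|D\|^2$ and $\|M_D\|_{\op}\le\delta\|D\|$. Thus, for $\delta\|D\|\le1/4$,
\begin{equation}\label{psi}
\psi(D):=\log\E e^{Z(D)}=-\tfrac12\log\det(I-2M_D)=\tfrac12\|D\|^2+O(\delta\|D\|^3).
\end{equation}
In particular, for $|\zeta|\le2L$,
\[
\psi(\zeta A+B)-\zeta z=\tfrac12\{(\zeta-z)^2+\|B\|^2-z^2\}+O(\delta L^3).
\]
If $c_0$ is small, the left side has an interior minimizer $\zeta$, and the minimum is $(\|B\|^2-z^2)/2+O(\delta L^3)$. Tilt the law of $\xi$ by $e^{Z(\zeta A+B)}$, and let $f^*$ be the new density of $Z(A)$. Then
\[
f_A(z)\,\E_ze^{Z(B)}=e^{\psi(\zeta A+B)-\zeta z}f^*(z).
\]
It remains to show that $f^*(z)=(2\pi)^{-1/2}+O(\delta L)$.

Under the tilted law, $Z(A)$ has mean $z$ because $\zeta$ is a critical point, and $\xi$ is centered normal with covariance $I+O(\delta L)$ in operator norm. So $Z(A)-z$ is distributed as $\sum_r\mu_r(\xi_r^2-1)$ with independent standard normal $\xi_r$, where $\max_r|\mu_r|\le2\delta\le1/8$ and $2\sum_r\mu_r^2=1+O(\delta L)\ge1/2$. Its characteristic function $\chi$ satisfies, for all real $u$,
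\[
\log\chi(u)=-u^2/2+O(\delta Lu^2+\delta|u|^3),\qquad
|\chi(u)|=\prod_r(1+4\mu_r^2u^2)^{-1/4}\le(1+u^2/16)^{-4}.
\]
The first relation is Taylor's formula. The second follows from $1+4\mu_r^2u^2\ge(1+u^2/16)^{64\mu_r^2}$. Since $|e^v-e^w|\le|v-w|\max(|e^v|,|e^w|)$, we obtain $\int|\chi(u)-e^{-u^2/2}|\,du=O(\delta L)$. Fourier inversion finishes the proof.\done

Now let $a\to\infty$ with $a^3\delta\to0$. Apply Lemma 2 with $B=0$ and with $B=D-\ip ADA$. Uniformly for $|z|+\|D\|=O(a)$, this gives
\begin{equation}\label{cond}
f_A(z)\sim\phi(z),\qquad
\E_ze^{Z(D)}\sim\exp\bigl[z\ip AD+\tfrac12\{\|D\|^2-\ip AD^2\}\bigr].
\end{equation}
Markov's inequality with \eqref{psi}, followed by integration of the density up to $2a$, gives
\begin{equation}\label{tail}
\PP\{Z(A)>2a\}\le e^{-2a^2+o(1)},\qquad \PP\{Z(A)>x\}\sim\Psi(x)\quad\text{for }|x-a|\le1,
\end{equation}
uniformly over unit arrays $A$.

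\head{Lemma 3.} {\it Let $a\to\infty$ and $a^3\delta\to0$. For fixed $d$, let $I\subset\mathbb Z^d$ eventually contain each fixed point and satisfy $\log|I|=o(a^2)$. Let $B_r$, $r\in I$, be unit arrays with $\rho_{rs}=\ip{B_r}{B_s}$. Assume that $a^2(1-|\rho_{0r}|)\ge c\min(a^2,|r|)$ on $I$, and that for fixed $r\ne s$
\[
\rho_{rs}\to1,\qquad a^2(1-\rho_{rs})\to\Gamma(r-s):=\sum_{i=1}^d\gamma_i|r_i-s_i|,
\]
where the $\gamma_i>0$ are all finite or all infinite. Then
\[
\PP\Bigl\{Z(B_0)=\max_{r\in I}|Z(B_r)|>a\Bigr\}\Big/\Psi(a)\to\prod_{i=1}^d\theta(\gamma_i).
\]}
\step{Proof.} By \eqref{tail}, it suffices to show that the conditional probability of the event given $Z(B_0)=z$ has this limit along any sequence $z\in[a,a+1]$. Use Markov's inequality and \eqref{cond} with $D=\pm zB_r/2$. Writing $\rho=\pm\rho_{0r}$, we get
\[
\PP_z\{\pm Z(B_r)\ge z\}\le2\exp\{-z^2(1-\rho)/2+z^2(1-\rho^2)/8\}\le2\exp\{-a^2(1-|\rho_{0r}|)/4\}.
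\]
The sum of these bounds over $|r|>m$ is at most $4\sum_{|r|>m}e^{-c|r|/4}+4|I|e^{-ca^2/4}$. It vanishes when $a\to\infty$ and then $m\to\infty$, so only finitely many $r$ matter. If the $\gamma_i$ are infinite, the bound also tends to zero for each fixed $r\ne0$, and the limit is $1$.

If the $\gamma_i$ are finite, apply \eqref{cond} to fixed linear combinations of the arrays $a(B_r-B_0)$. It shows that the variables $a\{Z(B_r)-z\}$ converge jointly to normal variables with means $-\Gamma(r)$ and covariances $\Gamma(r)+\Gamma(s)-\Gamma(r-s)$. This limit is $\sum_iV_i(r_i)$, where the $V_i$ are independent two-sided random walks from $0$, with $\mbox{N}(-\gamma_i,2\gamma_i)$ steps in each direction. The sum is negative at every $r\ne0$ exactly when all $2d$ one-sided walks stay negative. By (F1), that event has probability $\prod_i\theta(\gamma_i)$.\done

\step{The ARL with known variance.} Take $N=\lceil a\rceil H$ and $\beta=\PP\{S(a)\le N\}$. For either rule, $N\lambda(a)=O\{a^5\Psi(a)\}\to0$. By Lemma 1, it is therefore enough to prove
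\begin{equation}\label{block}
\beta\sim N\lambda(a).
\end{equation}
Passing to subsequences, we may assume that $a^2/H\to\gamma\in[0,\infty]$.

Let $\mathcal A$ be the set of unit arrays that the rule uses at times $1,\ldots,N$. No two of them agree up to sign, so ties have probability zero and
\begin{equation}\label{argmax}
\beta=\sum_{A\in\mathcal A}\ \sum_\pm\PP\Bigl\{\pm Z(A)=\max_{B\in\mathcal A}|Z(B)|>a\Bigr\}.
\end{equation}
By \eqref{tail}, every term is at most $\{1+o(1)\}\Psi(a)$.

For the max-type rule, $\gamma>0$ and $|\mathcal A|=N(H-3)=O(a^5)$. Consider $A=A_{t,n}$ with $(n/N,k/H)\to(x,y)\in(0,1)^2$. By Proposition 1(ii), Lemma 3 applies to $B_{(i,j)}=\pm A_{t+i,n+j}$. So the corresponding term, divided by $\Psi(a)$, tends to $\theta(\gamma s_{1y})\theta(\gamma s_{2y})$. Bounded convergence on the unit square gives \eqref{block}. In particular, the splits near the ends of the window need no separate treatment.

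For the sum-type rule with $\gamma>0$, the same argument applies with $d=1$, Proposition 1(iii) and the limit $\theta(\kappa\gamma)$.

It remains to treat the sum-type rule with $\gamma=0$, where $\lambda(a)\sim2\kappa a^2\Psi(a)/H$. Fix $\eta\in(0,1)$ and $\epsilon\in[0,1]$, and keep only the times $1,1+\ell,1+2\ell,\ldots$, where $\ell=\lfloor\eta H/a^2\rfloor$. This grid has $O(a^3)$ points in the block, and the same argument applies to it with $\gamma_1=\kappa\eta$. The probability that its maximum exceeds $a-\epsilon/a$ is thus asymptotic to
\begin{equation}\label{grid}
2(N/\ell)\,e^\epsilon\,\Psi(a)\,\theta(\kappa\eta)\sim N\lambda(a)\,e^\epsilon\,\frac{\theta(\kappa\eta)}{\kappa\eta}.
\end{equation}
Taking $\epsilon=0$ and letting $\eta\to0$ gives the lower bound in \eqref{block}.

For the upper bound take $\epsilon>0$ and put $Y_n=a\max\{|Z(A_n)|,a-1/a\}$. Let $0<|m-n|\le\ell$ and $D=A_m-A_n$. By Proposition 1(iii), $\|D\|^2\le C|m-n|/H\le C/a^2$. Also $\ip{A_n}D=-\|D\|^2/2$. Applying \eqref{cond} to $\pm D/\|D\|$ therefore gives $\E\{Z(D)^4\mid Z(A_n)=z\}\le C\|D\|^4$ for $|z|\le2a$. By Cauchy--Schwarz, \eqref{psi} and \eqref{tail}, the event $|Z(A_n)|>2a$ contributes at most $C\|D\|^4e^{-a^2}$ to $\E Z(D)^4$. The same bounds hold with $m$ and $n$ exchanged. Now $|Y_m-Y_n|\le a|Z(D)|$, and $Y_m=Y_n$ unless $|Z(A_m)|$ or $|Z(A_n)|$ exceeds $a-1/a$. Hence
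\[
\E(Y_m-Y_n)^4\le C\Psi(a)(a^2|m-n|/H)^2 .
\]
The binary expansion of $j<\ell$ writes $Y_{n+j}-Y_n$ as a sum of at most one increment of each length $2^i$, chosen among at most $\ell/2^i$ possibilities. Thus
\[
\Bigl\|\max_{0\le j<\ell}|Y_{n+j}-Y_n|\Bigr\|_4\le\sum_{2^i<\ell}\Bigl\{\frac\ell{2^i}\,C\Psi(a)\Bigl(\frac{a^22^i}H\Bigr)^2\Bigr\}^{1/4}\le C\{\eta^2\Psi(a)\}^{1/4}.
\]
If $S(a)\le N$ while the maximum on the grid is at most $a-\epsilon/a$, then $Y$ rises by at least $\epsilon$ within one grid cell. This has probability at most $C(N/\ell)\eta^2\Psi(a)\epsilon^{-4}\le C\eta\epsilon^{-4}N\lambda(a)$. Add \eqref{grid}, let $\eta\to0$, and then let $\epsilon\to0$. This proves \eqref{block}.

We have shown that $\Lambda(a)\sim1/\lambda(a)$ and $H=o\{\Lambda(a)\}$. Every sequence $x\in[a/2,2a]$ satisfies the same hypotheses as $a$, so
\begin{equation}\label{known}
\Lambda(x)\sim1/\lambda(x)\quad\text{uniformly for }a/2\le x\le2a.
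\end{equation}

\step{The ARL with estimated variance.} Because $\Lambda$ grows rapidly, we must control the rare event that $R$ is large. Put $Q=a^2|R-1|$ and $\omega(x)=\min(x^2,x/\delta)$. Since $\delta\le1$, we have $x\le1+\omega(x)$ for all $x\ge0$.

\head{Lemma 4.} {\it (i) For large $H$ and all $x\ge1$, $\Lambda(x)\le2He^{C\omega(x)}$.

(ii) If $\epsilon_0:=a^2(1+\delta\sqrt{n_0})/n_0\to0$, then $Q\to0$ in probability, and $\E e^{C\omega(Q)}\to1$ for every fixed $C$.}

\step{Proof.} (i) Let $A=A_{t,n}$ with $k=\lfloor H/2\rfloor$, or $A=A_n$, according to the rule. By Lemma 1 with $N=1$, it suffices to show that $\PP\{|Z(A)|>x\}\ge e^{-C\omega(x)}$. For $\delta x\le c_0/3$, this follows by integrating Lemma 2, with $B=0$, over $[x,x+1]$.

Let $\delta x>c_0/3$. By \eqref{W} or \eqref{K}, the off-diagonal entries of $A$ on the first tenth of the window are at least $c/H$, so $\|A\|_{\op}\ge c$. Hence $Z(A)$ is the sum of $\mu\xi_1^2$ and an independent term, with $\xi_1$ standard normal and $|\mu|\ge c\delta$. Given that term, the event $|Z(A)|\le x$ confines $\xi_1^2$ to an interval of length $2x/|\mu|$. Such an interval misses either $[0,1]$ or $(1+2x/|\mu|,\infty)$. Therefore $\PP\{|Z(A)|>x\}\ge e^{-Cx/\delta}$, and $x/\delta\le C\omega(x)$ in this range.

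(ii) The Gram matrix of the training sample is $G\Sigma G'$, with $G$ as in (F3). By \eqref{est}, $R$ is a seminorm of this matrix, bounded by $C/(n_0\|\Sigma\|)$ times the Frobenius norm. As a function of $G$, it therefore has $|\nabla R|\le C\|G\Sigma\|_{\op}/(n_0\|\Sigma\|)$. The map $G\mapsto\|G\Sigma\|_{\op}$ has Lipschitz constant $\|\Sigma\|_{\op}$. Apply (F2) and (F3) to this map, and then (F2) to $R$, to get
\[
\|R-\E R\|_q\le C\sqrt q\,(1+\delta\sqrt{n_0}+\delta\sqrt q)/n_0.
\]
Since $\|R\|_2=1$, we also have $|1-\E R|\le\|R-\E R\|_2$. Hence $\|Q\|_q\le C\epsilon_0(\sqrt q+\delta q)$. Considering $\delta\sqrt q\le1$ and $\delta\sqrt q>1$ separately gives
\[
\|\omega(Q)\|_q\le\min\bigl(\|Q\|_{2q}^2,\ \|Q\|_q/\delta\bigr)\le C\epsilon_0q.
\]
Expanding the exponential proves the claim.\done

Condition \eqref{C} implies $\epsilon_0\to0$. The properties of $\theta$ in Section 3.1 imply that $\theta(r\gamma)/\theta(\gamma)\to1$ as $r\to1$, uniformly in $\gamma$. So \eqref{known} gives
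\begin{equation}\label{shift}
\Lambda(a+u/a)/\Lambda(a)\to e^u\quad\text{uniformly for bounded }u.
\end{equation}
In particular, $\Lambda(aR)/\Lambda(a)\to1$ in probability. Moreover,
\[
\Lambda(aR)/\Lambda(a)\le Ce^{C\omega(Q)}.
\]
For $R\le1$ this holds by monotonicity. For $1\le R\le2$, \eqref{known} and the monotonicity of $\theta$ bound the ratio by $2\Psi(a)/\Psi(aR)\le Ce^{2Q}$. For $R\ge2$, use Lemma 4(i) with $aR\le Q$ and $H\le\Lambda(a)$. By Lemma 4(ii) the ratio is bounded in $L^2$, and so $\E\Lambda(aR)\sim\Lambda(a)$.

Finally, windows after the first $H$ do not involve the training sample. Ignoring the first $H$ windows can only delay the alarm, so $\E\{S(x)\mid\text{training sample}\}\le H+\Lambda(x)$ for every $x$. It follows that
\begin{equation}\label{last}
\Lambda(x)-\{H+\Lambda(x)\}\PP(aR<x)\le\E\{S(x);\,aR\ge x\}\le\E T\le H+\E\Lambda(aR).
\end{equation}
The right side is asymptotic to $\Lambda(a)$. For $x=a-\epsilon/a$, the left side is asymptotic to $e^{-\epsilon}\Lambda(a)$ by \eqref{shift}. Letting $\epsilon\to0$ gives $\E T\sim\Lambda(a)\sim1/\lambda(a)$, which is Theorem 1.\done

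\subsection*{A.3. Proof of Theorem 2}

(i) Both $\nu(x)$ and $\hat\nu(x)$ are asymptotic to $2/x^2$ as $x\to\infty$. Since $s_{1y}>s_{2y}\ge2$ and $a^2/H\to\infty$, all their arguments diverge uniformly in $y$. Thus $F_1\sim a/\{4H\phi(a)\}$, whereas \eqref{max} gives $\E\{T_1(H,a)\}\sim a/\{2H\phi(a)\}$.

(ii) With $u=\sqrt{2\log y}$ we have $\sqrt2\,e^{g(y,b)}=(4u/\sqrt\pi)e^{u(u-b)}$. This tends to zero uniformly for $1\le u\le b-1$, and it is at least $e^{(u^2-b^2)/2}=ye^{-b^2/2}$ for $u\ge b$. So, for large $b$,
\[
\tfrac12He^{(b-1)^2/2}\le F_2\le2He^{b^2/2}.
\]
By Theorem 1, $\E\{T_2(H,b)\}\sim\sqrt{\pi/2}\,b\,e^{b^2/2}$. This is of larger order than $F_2$ because $H=o(b)$. By Proposition 1(i), $b\sigma/\sigma_*$ is of exact order $b^{3/4}$. Theorem 1 then gives $\E\{T_2(H,b\sigma/\sigma_*)\}=\exp\{O(b^{3/2})\}=o(F_2)$.

(iii) Here $\delta=p^{-1/2}\ge a^{-1/2}$ and $\epsilon_0\le a^{-2}+\delta\to0$. Lemma 4 and \eqref{last} do not require \eqref{C}. Since $aR\le a+Q/a$, they give
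\[
\E\{T_1(H,a)\}\le H+2H\,\E\exp\{C(a+Q/a)/\delta\}\le CH\exp(Ca^{3/2}).
\]
\done

\section*{Reference}
\begin{description}
\setlength{\itemsep}{1.5pt}

\item B\"ohm, W. and Hackl, P. (1990), ``Improved bounds for the average run length of control charts based on finite weighted sums,'' \textit{The Annals of Statistics}, 18, 1895--1899.

\item Chen, H. (2019), ``Sequential change-point detection based on nearest neighbors,'' \textit{The Annals of Statistics}, 47, 1381--1407.

\item Chen, S. X. and Qin, Y. L. (2010), ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \textit{The Annals of Statistics}, 38, 808--835.

\item Daniels, H. E. (1954), ``Saddlepoint approximations in statistics,'' \textit{The Annals of Mathematical Statistics}, 25, 631--650.

\item Dieker, A. B. and Yakir, B. (2014), ``On asymptotic constants in the theory of extremes for Gaussian processes,'' \textit{Bernoulli}, 20, 1600--1619.

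\item Fang, X., Li, J. and Siegmund, D. (2020), ``Segmentation and estimation of change-point models: false positive control and confidence regions,'' \textit{The Annals of Statistics}, 48, 1615--1647.

\item Gordon, Y. (1985), ``Some inequalities for Gaussian processes and applications,'' \textit{Israel Journal of Mathematics}, 50, 265--289.

\item Lai, T. L. (1974), ``Control charts based on weighted sums,'' \textit{The Annals of Statistics}, 2, 134--147.

\item Li, J. (2021), ``Max-type and sum-type procedures for online change-point detection in the mean of high-dimensional data,'' arXiv:2107.11931.

\item Li, J. and Chen, S. X. (2012), ``Two sample tests for high-dimensional covariance matrices,'' \textit{The Annals of Statistics}, 40, 908--940.

\item Li, L. and Li, J. (2019), ``Online change-point detection in high-dimensional covariance structure with application to dynamic networks,'' arXiv:1911.07762.

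\item Pickands, J., III (1969), ``Upcrossing probabilities for stationary Gaussian processes,'' \textit{Transactions of the American Mathematical Society}, 145, 51--73.

\item Pisier, G. (1986), ``Probabilistic methods in the geometry of Banach spaces,'' in \textit{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, 167--241.

\item Siegmund, D. (1985), \textit{Sequential Analysis: Tests and Confidence Intervals}, Springer.

\item Siegmund, D. and Venkatraman, E. S. (1995), ``Using the generalized likelihood ratio statistic for sequential detection of a change-point,'' \textit{The Annals of Statistics}, 23, 255--271.

\item Spitzer, F. (1956), ``A combinatorial lemma and its application to probability theory,'' \textit{Transactions of the American Mathematical Society}, 82, 323--339.

\item Zhang, Y. and Liu, J. S. (2011), ``Fast and accurate approximation to significance tests in genome-wide association studies,'' \textit{Journal of the American Statistical Association}, 106, 846--857.

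\end{description}
\end{document}
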